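# Logarithmically Many Counterfactuals: Realizing and Identifying POMDPs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A reusable world model needs explicit states, transitions and emissions. Recent work shows that *counterfactual samples*, which consist of several rollouts from one hidden state, identify a POMDP with $r$ distinguishable states. That result uses $2r$ rollouts per sample, assumes a full-rank forward matrix, and factors an exactly known tensor of exponential size. We show that counterfactual samples yield an explicit model of *every* time-homogeneous POMDP in polynomial time. From one trajectory, our algorithm returns a POMDP with no more states than the true one, which reproduces the rollout laws of the hidden states along that trajectory. No rank, separation or mixing condition is needed. If the rollout laws of distinct states are $\gamma$ apart and exploration reaches every state, the same algorithm recovers the true transition and observation matrices. It uses $O(\gamma^{-2}\log r)$ rollouts per sample when the other parameters are polynomial in $r$. This number is optimal: with $o(\gamma^{-2}\log r)$ rollouts, identification takes superpolynomially many steps, even for full-rank forward matrices.

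## 1 Introduction

An agent can model a partially observed world in two ways. It can learn to predict observations, or it can construct states and describe how they move and what they emit. The second kind of model can be inspected and reused with a new reward. Constructing it is the *realization problem* of automatic control (Anderson, 1999; Vidyasagar, 2011), and recovering the true states is the *identification problem*.

Both problems are hard on ordinary data. Different POMDPs can generate the same trajectories (Shaw et al., 2026). Prediction alone is as hard as learning noisy parities (Mossel & Roch, 2005). Minimizing the number of states is NP-hard even for a known probabilistic automaton (Kiefer & Wachter, 2014).

Anonymous (2027) proposed giving the agent counterfactual samples: it may run $C$ tests from its current hidden state, rewinding after each. They prove that the exact law of a history followed by $C=2r$ tests determines an $r$-state POMDP, provided that the states have distinct test laws and the matrix of beliefs has rank $r$. This leaves three questions. Can the rank assumption be removed? Can a model be found with polynomial data and computation? How many counterfactual tests are really needed?

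We answer all three with one algorithm and a matching lower bound. Our first contribution is a polynomial-time realization theorem for all time-homogeneous POMDPs (Theorem 1). Our second is polynomial-time identification with no rank assumption (Theorem 2). Our third shows that $\Theta(\gamma^{-2}\log r)$ tests per sample is the threshold for efficient identification, where $\gamma$ is the total variation distance between states (Theorem 3). Thus $2r$ tests are exponentially more than needed for constant $\gamma$, and are too few when $\gamma^2\ll(\log r)/r$.

The algorithm first learns to answer one question: *did these two batches of tests come from the same state?* It then labels the trajectory and counts transitions as in a fully observed problem.

## 2 Problem Setting: Explicit Models from One Trajectory

A POMDP has states $\mathcal S$, $n$ actions $\mathcal A$, $m$ observations $\mathcal O$, and row-stochastic matrices $T^a$ and $O^a$. Taking action $a$ in state $s$ emits $o\sim O^a_{s,:}$ and independently moves to $s'\sim T^a_{s,:}$. The initial state is arbitrary. The learner knows only an upper bound $r\ge|\mathcal S|$.

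Actions are uniformly random. A step then emits a symbol $x=(a,o)\in\mathcal X=\mathcal A\times\mathcal O$ and moves to $s'$ with probability
$$J^{x}(s,s')=\tfrac1n\,O^a_{s,o}T^a_{s,s'}.$$
Write $T=\sum_xJ^x$. A *test* of length $k$ from $s$ is the string of the next $k$ symbols, and $P_s^k$ is its law. We fix a test length $L$ and put $P_s=P_s^L$. We write $\mathrm{TV}$ for total variation distance.

In the notation of Anonymous (2027), $P_s$ is the row $\mathbf{Back}^L_{s,:}$ divided by $n^L$. The rows of their forward matrix $\mathbf{Forw}$ are the beliefs after each history.

**Definition 1 (Counterfactual trajectory).** At each time $t=1,\dots,N+L$, the agent records $C$ independent tests of length $L$ from $s_t$, rewinding to $s_t$ after each. It then takes one real step, records its symbol $x_t$, and arrives at $s_{t+1}$.

The agent never sees a state and never returns to an earlier point of its main trajectory. Its rewinding ability is the one assumed by Anonymous (2027), used here at consecutive times.

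**Definition 2 (Separation).** A POMDP is *$\gamma$-separated* if $\mathrm{TV}(P_s,P_{s'})\ge\gamma$ for all $s\neq s'$.

Separation allows $\mathbf{Back}^L$ to have rank as low as two. It also allows states that can be told apart only by a function of the entire test, such as an unknown parity. Running times count arithmetic operations, including square roots.

## 3 Comparing Hidden States with Counterfactuals

The counterfactual system dynamics matrix of Anonymous (2027) records the law of one counterfactual sample given a history. Without a rank assumption, this is not enough information.

**A running example.** *Three Coins* has one action and three states, which emit heads with probabilities $0$, $\frac12$ and $1$. It starts from the uniform belief and has
$$T=\tfrac13\mathbf 1\mathbf 1^\top+\theta ww^\top,\qquad w=(1,-2,1)^\top,\qquad 0\le\theta\le\tfrac1{12}.$$
Both columns of $O$ are orthogonal to $w$. The belief after every history is therefore uniform, and no test law depends on $\theta$. Hence no counterfactual system dynamics matrix reveals $\theta$, for any $C$. However, a batch of tests reveals the current coin, and batches at consecutive times reveal $T$.

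To use this idea in general, we must recognize a state from a small batch without knowing which statistic of a test matters.

### 3.1 The Twin Kernel

A *batch* $B$ consists of $q$ independent tests from one state. Write $P_s(B)$ for its probability from $s$. For a distribution $\pi$ on states, let $\mu(B)=\sum_s\pi(s)P_s(B)$, and define the *twin kernel*
$$\mathcal K(B,B')=\frac{\sum_s\pi(s)P_s(B)P_s(B')}{\mu(B)\mu(B')}.\tag{1}$$
This is the likelihood ratio between a shared state and two independent states. The same ratio appears in contrastive learning (Tosh et al., 2021). It is rarely tiny when the states coincide. When they are $\gamma$ apart, it is typically exponentially small in $q\gamma^2$. Thresholding $\mathcal K$ therefore compares states using batches of logarithmic size.

### 3.2 Computing the Kernel in Polynomial Time

There are $(nm)^{qL}$ batches, so $\mathcal K$ cannot be tabulated. We instead regard a batch as one string, emitted by a chain that remembers both the starting state and the current state.

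**Definition 3 (Layered chain).** A layered chain of depth $H$ and width $R$ has state sets $S_H,\dots,S_0$ of size at most $R$ and an initial law $\pi_H$. From $s\in S_k$ it emits $x\in\mathcal X$ and moves to $s'\in S_{k-1}$ with probability $J_k^x(s,s')$. Let $\pi_k$ be the law of its state in $S_k$. A *twin sample at level $k$* is a pair of independent strings of length $k$ emitted from one state $s\sim\pi_k$.

The twin kernel of a layered chain is (1), with $\pi=\pi_H$ and with complete strings in place of batches.

**Proposition 1 (Kernel estimation).** *Let $\eta\in(0,1)$. Given independent twin samples at every level, an algorithm running in time $\mathrm{poly}(H,R,|\mathcal X|,1/\eta)$ outputs a symmetric function $\hat{\mathcal K}$ that can be evaluated within the same time bound. With probability at least $1-\eta$,*
$$\Pr_{(f,f')\sim\mu\otimes\mu}\big[\,|\hat{\mathcal K}(f,f')-\mathcal K(f,f')|>\eta\,\big]\le\eta .$$

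The algorithm keeps a list of bounded features at each level. It explains a string by one least-squares fit across all levels, which prevents errors from compounding. If the fit is often poor, its residual supplies a new feature, and a determinant doubles with probability at least one half. A determinant can double only polynomially many times. Appendix A gives the proof.

## 4 Realizing and Identifying POMDPs

Our algorithm takes a resolution $\gamma$ and a tolerance $\beta\in(0,1)$, and sets
$$M=\lceil 2r/\beta\rceil,\qquad \eta=\frac{\beta}{24M^2},\qquad q=\Big\lceil \frac{8}{\gamma^{2}}\ln\frac{2r^2}{\eta^{3/2}}\Big\rceil,\qquad C=4q.\tag{2}$$

> **Algorithm 1: Counterfactual Compare-and-Count**
>
> 1. **Compare.** Apply Proposition 1 to tests $1,\dots,2q$ at random times, as described in Appendix B.2. Say that two batches *match* if $\hat{\mathcal K}(B,B')\ge2\eta$.
> 2. **Cluster.** Draw $M$ independent uniform times in $[N]$. Tests $2q+1,\dots,3q$ at each of these times form a *candidate* batch. Scan the candidates. Each joins the cluster of the first representative it matches, or else becomes the representative of a new cluster.
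> 3. **Label.** For each $t\le N+1$, form a batch from tests $3q+1,\dots,4q$. Let $c_t$ be the cluster of the first candidate it matches, or the first cluster if there is none.
> 4. **Count.** Let $\hat O^a_{c,:}$ and $\hat T^a_{c,:}$ be the empirical laws of $o_t$ and of $c_{t+1}$ over times $t\le N$ with $(c_t,a_t)=(c,a)$. Rows with no such times are arbitrary.

The output is a time-homogeneous POMDP whose states are the clusters. Write $\hat P_c$ for its law of length-$L$ tests from $c$. Both theorems below are proved in Appendix B.

### 4.1 Realization Without Assumptions

**Theorem 1 (Realization).** *For all $r,n,m,L$ and $\epsilon,\delta\in(0,\frac12)$, there is a choice of parameters with*
$$C=O\Big(\frac{L^2}{\epsilon^2}\log\frac{rL}{\epsilon\delta}\Big)$$
*for which Algorithm 1 uses $\mathrm{poly}(r,n,m,L,1/\epsilon,1/\delta)$ steps and time. For every POMDP with at most $r$ states, the following hold with probability at least $1-\delta$.*

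1. *The number of output states is at most the number of distinct rows of $\mathbf{Back}^L$, and hence at most $|\mathcal S|$.*
2. *The output and its labels satisfy* $\displaystyle\frac1N\sum_{t=1}^N\mathrm{TV}(P_{s_t},\hat P_{c_t})\le\epsilon .$

The second guarantee concerns the hidden states themselves. For every $C'$, it implies that the output reproduces the law of $C'$ counterfactual tests at a random time to within $C'\epsilon$. Ordinary trajectories are the case $C'=1$.

The state bound is the natural one. Sufficiently high tensor powers of distinct probability vectors are linearly independent (Anonymous, 2027, proof of Lemma 1). An exact model of all counterfactual laws therefore needs a state for each distinct row that is visited.

### 4.2 Identification Without Rank Conditions

Let $t_{\rm hit}$ be an integer such that, for all $s$ and $s'$, the chain $T$ started at $s$ next visits $s'$ within $t_{\rm hit}$ steps in expectation. This includes return times, so $t_{\rm hit}\ge|\mathcal S|$.

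**Theorem 2 (Identification).** *Given $\gamma$, $t_{\rm hit}$ and $\epsilon,\delta\in(0,\frac12)$, there is a choice of parameters with*
$$C=O\Big(\frac1{\gamma^2}\log\frac{n\,t_{\rm hit}}{\epsilon\delta}\Big)$$
*for which Algorithm 1 uses $\mathrm{poly}(t_{\rm hit},n,m,L,1/\gamma,1/\epsilon,1/\delta)$ steps and time. If the POMDP is $\gamma$-separated, then with probability at least $1-\delta$ the output has exactly $|\mathcal S|$ states. Moreover, under one relabelling of the states, every row of every $\hat T^a$ and $\hat O^a$ is within $\epsilon$ of the true row in total variation.*

By coupling, the recovered model is accurate to $2k\epsilon$ over $k$ steps, under every policy and from every state. It can therefore be used with any reward.

**The running example, revisited.** Three Coins has $\gamma=\frac12$ and $t_{\rm hit}\le6$. Theorem 2 recovers $\theta$ although $\mathbf{Forw}$ has rank one and $\mathbf{Back}$ has rank two.

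## 5 How Many Counterfactuals Are Necessary

The lower bound allows a stronger agent. It may choose actions adaptively and nest its rewinds, as long as it steps out of each visit to a state at most $C+1$ times.

**Theorem 3 (Lower bound).** *Let $r\ge2^{26}$ be a power of two and let $0<\gamma\le\frac1{10}$. There are two POMDPs with $r$ states, $r$ actions and $O(\log r)$ observations with the following properties. Both are $\gamma$-separated at $L=1$, have $t_{\rm hit}\le2r$, and have full-rank forward matrices. If*
$$\lambda:=\frac{3000\,(C+1)\gamma^2}{\log_2r}\le\frac12,$$
*then any agent that identifies each of them in the sense of Theorem 2, with $\epsilon=\frac1{10}$ and $\delta=\frac13$, needs at least $\frac13\,r^{\log_2(1/\lambda)/20}$ steps.*

Suppose $1/\gamma$ is at most polynomial in $r$. On these instances, Theorem 2 succeeds in polynomial time with $C=O(\gamma^{-2}\log r)$. With $C=o(\gamma^{-2}\log r)$, polynomially many steps do not suffice, whatever the computation. The proof, in Appendix C, places the states on a linear code with large distance and large dual distance.

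## 6 Related Work

The closest work is that of Anonymous (2027). We take from it the counterfactual data model and the idea that products of test laws separate states. Its second part learns nearly deterministic POMDPs with no rewinding, a setting we do not treat. Spectral methods learn from ordinary trajectories under rank conditions (Mossel & Roch, 2005; Hsu et al., 2012; Azizzadenesheli et al., 2016; Shaw et al., 2026). Realization in general involves nonnegative matrix factorization, which is NP-hard (Vavasis, 2009).

Kakade et al. (2023) introduced learning hidden Markov models from conditional queries. Liu & Moitra (2025) learn every low-rank distribution from such queries in polynomial time. Their learner conditions on histories of its choice and returns a sampler, with no state space or stochastic transition matrices. Our data are collected nonadaptively, but they branch at the hidden state, so the access models differ.

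Proposition 1 adapts two ideas from the logit-query algorithm of Golowich et al. (2025): fitting coefficients along a whole string, and enlarging a basis until a determinant potential is exhausted (see also Abbasi-Yadkori et al., 2011). Since we cannot make queries, we build new features from the residual of the fit.

Larsen & Skou (1991) showed that tests which copy the state characterize probabilistic bisimulation. Azarmehr et al. (2026) study the cost of identifying the initial state of a known chain by rewinding. For unrestricted mixtures of $r$ distributions, $2r-1$ samples per group is the threshold for identifiability (Rabani et al., 2014; Vandermeulen & Scott, 2019). Our logarithmic threshold parallels the $\sqrt{\log r}$ separation threshold for Gaussian mixtures (Regev & Vijayaraghavan, 2017; Li & Liu, 2022). Our lower bound uses the standard link between dual distance and limited independence (Alon et al., 1986).

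## 7 Conclusion

Counterfactual samples give explicit, time-homogeneous models of arbitrary POMDPs in polynomial time, without adding states. For separated states they give the true model, and $\Theta(\gamma^{-2}\log r)$ tests per sample is the threshold for doing so efficiently.

Our polynomials have large degree, and we have not optimized them. Theorem 1 measures accuracy under uniformly random actions. We do not know whether its factor $L^2$ is necessary, although Appendix C shows that the factor $\epsilon^{-2}\log r$ is. It would also be useful to replace the hitting time in Theorem 2 by the diameter, using directed exploration.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

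B. D. O. Anderson. The realization problem for hidden Markov models. *Mathematics of Control, Signals and Systems*, 1999.

Anonymous. Counterfactuals without resets: Identifying POMDPs. Submitted to *ICLR*, 2027.

A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan. Markov chains with rewinding. arXiv:2602.16028, 2026.

K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.

N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

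S. Kiefer and B. Wachter. Stability and complexity of minimising probabilistic automata. *ICALP*, 2014.

K. Larsen and A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 1991.

J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025. arXiv:2411.07536.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

S. Shaw, T. Manderson, C. Kessens, and N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.

C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.

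R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 2009.

M. Vidyasagar. The complete realization problem for hidden Markov models: A survey and some new results. *Mathematics of Control, Signals, and Systems*, 2011.

## A Proof of Kernel Estimation

### A.1 Notation

Delete all states of zero probability, and give functions on $S_k$ the inner product of $L^2(\pi_k)$. Unmarked norms are Hilbert-space norms or operator norms. Put $X=|\mathcal X|$.

A string emitted from level $k$ is written $f=x_k\cdots x_1$. Define
$$v(f)=J_k^{x_k}\cdots J_1^{x_1}\mathbf 1,\qquad \mu_k(f)=\langle\mathbf 1,v(f)\rangle .$$
Thus $v(f)(s)$ is the probability of $f$ from $s$. We have $\sum_x\mu_{k+1}(xf)=\mu_k(f)$ and $\mu=\mu_H$. The kernel is $\mathcal K(f,f')=\langle v(f)/\mu(f),\,v(f')/\mu(f')\rangle$.

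**Lemma 1.** *Fix $k\le t$, and for $w=x_t\cdots x_{k+1}$ let $J^w=J_t^{x_t}\cdots J_{k+1}^{x_{k+1}}$. Then*
$$\|J^w\|\le1,\qquad \sum_w\|J^w\|\le R,\qquad \sum_w|\langle\mathbf 1,J^wz\rangle|\le\|z\|\quad\text{for all }z.$$

*Proof.* In the orthonormal bases of rescaled state indicators, each $J^w$ is a nonnegative matrix. Their sum is a conditional expectation operator, so it has norm at most one. Entrywise domination gives the first claim. The entries of the sum add up to at most $R$, and the norm of a nonnegative matrix is at most the sum of its entries. This gives the second claim. The third sum is at most $\langle\mathbf 1,|z|\rangle\le\|z\|$. ∎

A *feature* at level $k$ is a randomized procedure $g:\mathcal X^k\to[-1,1]$. Its *profile* is $u(g)=\sum_f\mathbb E[g(f)]\,v(f)$, so $\|u(g)\|\le1$. For a twin sample $(f,f')$ and independent evaluations,
$$\langle u(g),u(g')\rangle=\mathbb E[g(f)g'(f')].\tag{3}$$
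The level-$(k+1)$ feature $x'f\mapsto\mathbf 1\{x'=x\}g(f)$ has profile $J_{k+1}^xu(g)$.

We use the parameters
$$\alpha=\Big(\frac{\eta}{38R}\Big)^8,\quad p_0=\frac{\alpha}{HX},\quad D=5Xd,\quad \Lambda=\frac{4HD^{3/2}}{\alpha p_0},\quad \tau=\frac{\alpha}{\Lambda H^2RX},$$
where $d$ is the least positive integer satisfying
$$d\ge4HR\log_2\big(1+(d+1)/\tau^2\big)+8\ln(2/\eta).\tag{4}$$
The right side grows logarithmically in $d$. Hence $d$, $\Lambda$ and $1/\tau$ are polynomially bounded.

### A.2 One Round of the Algorithm

In round $j\le d$, each level has $j$ features, the first of which is the constant $1$. At level $0$ the remaining features are zero. Let $U_k:\mathbb R^j\to L^2(\pi_k)$ have the profiles as its columns. Put
$$V_{k,x}=[\,U_k,\ -J_k^xU_{k-1}\,],\qquad G_{k,x}=V_{k,x}^*V_{k,x}.$$
By (3), fresh twin samples estimate each entry of $G_{k,x}$ to within $\tau^2/(4d)$. Symmetrizing and adding $\frac{\tau^2}2I$ gives a matrix with
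$$G_{k,x}\preceq\hat G_{k,x}\preceq G_{k,x}+\tau^2I.\tag{5}$$
Compute a factorization $\hat G_{k,x}=\Gamma_{k,x}^\top\Gamma_{k,x}$. We assume (5) in Lemmas 2 and 3.

We now define a generator $Q$ that builds a string from its end, prepending $x$ to $f$ with probability $p(x\mid f)$. The definition is by induction on length. For $f=x_t\cdots x_1$, the numbers $p_k=p(x_k\mid x_{k-1}\cdots x_1)$ with $k\le t$ are already defined. Fix $c_0=e_1$, and consider the affine map
$$A_f(c_1,\dots,c_t)=\Big(c_k,\ \ \tau^{-1}\Gamma_{k,x_k}\big(c_k,\ c_{k-1}/p_k\big)\Big)_{k=1}^t,\qquad c_k\in\mathbb R^j.\tag{6}$$
Let $\mathrm{cost}(f)=\min\|A_f\|$, and let $c(f)$ be the block $c_t$ of the unique minimizer. The empty string has cost zero and $c(f)=e_1$.

Let $\hat a_x$ be minus the first coordinate of $\hat G_{t+1,x}\,(0,c(f))$. Normalize the positive part of $\hat a$ to a probability vector $\tilde p$, taking $\tilde p$ uniform if that part is zero. Finally, set
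$$p(x\mid f)=(1-\alpha/H)\,\tilde p_x+p_0 .$$
Write $Q_t(f)=p_t\cdots p_1$ and $Q=Q_H$.

Call $f$ *good* if $\mathrm{cost}(f)\le\Lambda$, and *bad* otherwise. Prepending a symbol only adds blocks to (6), so every extension of a bad string is bad. For the analysis, define
$$y(f)=v(f)/Q_t(f),\qquad \hat y(f)=U_t\,c(f).$$

### A.3 Good Fits Are Accurate

**Lemma 2.** *For every $t\le H$,*
$$\mathbb E_{f\sim Q_t}\big[\mathbf 1\{f\text{ good}\}\,\|\hat y(f)-y(f)\|\big]\le\tau\Lambda HR\le\alpha.\tag{7}$$
*Moreover, $\mathrm{TV}(\mu,Q)\le Q(\mathrm{bad})+3\alpha$.*

*Proof.* Take the minimizer for a good string $f$, and let $\xi_k=U_kc_k-J_k^{x_k}U_{k-1}c_{k-1}/p_k$. By (5), $\|\xi_k\|\le\tau\Lambda$. Since $U_0c_0=\mathbf 1$, telescoping gives
$$\hat y(f)-y(f)=\sum_{k=1}^t\frac{J^{x_t\cdots x_{k+1}}\,\xi_k}{p_t\cdots p_{k+1}}.$$
After multiplication by $Q_t(f)$, the $k$th term has norm at most $\tau\Lambda\,Q_k(x_k\cdots x_1)\|J^{x_t\cdots x_{k+1}}\|$. Summing over $f$ and $k$ with Lemma 1 proves (7).

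For good $f$ of length $t<H$, put $a_x=\langle\mathbf 1,J_{t+1}^xy(f)\rangle=\mu_{t+1}(xf)/Q_t(f)$. The first column of $U_{t+1}$ is $\mathbf 1$. So (5) and Lemma 1 give
$$\|\hat a-a\|_1\le\|\hat y(f)-y(f)\|+X\tau^2\Lambda .$$
Taking the positive part of $\hat a$ does not increase its distance from $a\ge0$. Rescaling it to the mass of $a$, which is $\mu_t(f)/Q_t(f)$, at most doubles that distance. Therefore
$$\tfrac12\sum_x\big|\mu_t(f)p(x\mid f)-\mu_{t+1}(xf)\big|\le Q_t(f)\|\hat a-a\|_1+\tfrac\alpha H\mu_t(f).$$

Generate strings from $\mu$ and $Q$ from the end, coupling each symbol maximally while they agree. By the last display and (7), the first disagreement follows a good string with probability at most $H(\tau\Lambda HR+X\tau^2\Lambda+\alpha/H)\le3\alpha$. If it follows a bad string, then the complete string drawn from $Q$ is bad. ∎

### A.4 Bad Fits Supply New Features

For a complete string $f$, let $A_f^\star$ be the value of (6) at its minimizer. Set $\zeta(f)=A_f^\star/\|A_f^\star\|$ if $f$ is bad, and $\zeta(f)=0$ otherwise. Write $(\zeta_k,\zeta_k')$ for its two blocks at level $k$, in the order of (6). Define
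$$z_k(f)=\Big(\zeta_k,\ \ e_{x_k}\otimes\zeta'_k,\ \ \frac{p_0}{p_{k+1}}\,e_{x_{k+1}}\otimes\zeta'_{k+1}\Big).$$
The last block is zero when $k=H$, and we pad with zeros to dimension $D$. Then $\|z_k(f)\|\le1$.

Draw uniform signs $\sigma\in\{\pm1\}^D$. For each level $k\ge1$, the new feature $g_k$ extends its input to a complete string $f$ using $p$, and returns $\langle\sigma,z_k(f)\rangle/\sqrt D$. Evaluating $g_k$ requires only $\sigma$ and this round's matrices. It never calls an earlier feature, so it takes polynomial time.

Let $\Sigma_k=U_kU_k^*+\tau^2I$.

**Lemma 3.** *If $Q(\mathrm{bad})\ge\alpha$, then with probability at least $\frac12$ over $\sigma$, adding the new features at least doubles $\prod_{k=1}^H\det\Sigma_k$.*

*Proof.* We first relate $\Gamma$ to $V$, suppressing the indices $k,x$. By (5), $\hat G-G=E_0^\top E_0$ with $\|E_0\|\le\tau$. The map $(V\xi,E_0\xi)\mapsto\Gamma\xi$ is an isometry on its domain. Extending it by zero on the orthogonal complement gives
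$$\Gamma=WV+E,\qquad\|W\|\le1,\qquad\|E\|\le\tau.\tag{8}$$

Next we evaluate (6) at a comparison point. For a complete string $f$, put
$$y_k=y(x_k\cdots x_1),\qquad w_k=\Sigma_k^{-1/2}y_k,\qquad B_k=U_k^*\Sigma_k^{-1/2},\qquad B_k'=\tau\Sigma_k^{-1/2}.$$
Both $B_k$ and $B_k'$ are contractions. Take $c_k=B_kw_k$ for $k\ge1$, so that $U_kc_k=y_k-\tau B_k'w_k$. Since $y_k=J_k^{x_k}y_{k-1}/p_k$, equation (8) shows that the second block of (6) at level $k\ge2$ equals
$$F_{k,x_k}w_k+F'_{k,x_k}w_{k-1}/p_k,$$
where
$$F_{k,x}w=-WB_k'w+\tau^{-1}E(B_kw,0),\qquad F'_{k,x}w=WJ_k^xB'_{k-1}w+\tau^{-1}E(0,B_{k-1}w).$$
These operators have norm at most two and depend only on $(k,x)$. At level $1$, the second summand is replaced by $\tau^{-1}E(0,e_1)/p_1$, which has norm at most $1/p_0$.

The vector $A_f^\star$ is the projection of the origin onto the range of $A_f$. So $\langle\zeta(f),A_f(c_1,\dots,c_H)\rangle=\mathrm{cost}(f)$ for bad $f$. Collecting the terms that contain each $w_k$ gives, for every $f$,
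$$(\Lambda-1/p_0)\,\mathbf 1\{f\text{ bad}\}\le\sum_{k=1}^H\sum_{i=1}^Dz_{k,i}(f)\,\langle\ell_{k,i},w_k\rangle.\tag{9}$$
Here each $\ell_{k,i}$ is zero or a row of $B_k$, $F_{k,x}$ or $F'_{k+1,x}/p_0$. It does not depend on $f$, and its norm is at most $2/p_0$.

Let $g_{k,i}$ be the feature that extends its input using $p$ and returns $z_{k,i}$. The probability $Q_k$ cancels the denominator of $y_k$, so
$$\mathbb E_{f\sim Q}[z_{k,i}(f)\,y_k]=\sum_{f'\in\mathcal X^k}\mathbb E[g_{k,i}(f')]\,v(f')=u(g_{k,i}).$$
Taking expectations in (9) therefore yields
$$\frac{\alpha\Lambda}2\le\frac{2HD}{p_0}\max_{k,i}\|\Sigma_k^{-1/2}u(g_{k,i})\|.$$
By the choice of $\Lambda$, the maximum is at least $\sqrt D$.

Fix a maximizing pair $(k,i)$ and all signs except $\sigma_i$. We have $u(g_k)=D^{-1/2}\sum_{i'}\sigma_{i'}u(g_{k,i'})$. By the triangle inequality, one of the two values of $\sigma_i$ gives $\|\Sigma_k^{-1/2}u(g_k)\|\ge1$. Adding $g_k$ multiplies $\det\Sigma_k$ by $1+\|\Sigma_k^{-1/2}u(g_k)\|^2$, and no determinant decreases. ∎

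### A.5 Proof of Proposition 1

In each round, estimate $Q(\mathrm{bad})$ to within $\alpha/2$ by running the generator. Stop if the estimate is at most $3\alpha/2$. Otherwise add the new features and continue, for at most $d$ rounds. By Hoeffding's inequality, polynomially many samples make all these estimates, and all instances of (5), valid with probability at least $1-\eta/2$.

The eigenvalues of every $\Sigma_k$ stay in $[\tau^2,\tau^2+d+1]$. By (4), fewer than $d/4$ doublings are possible. Each valid round that does not stop has $Q(\mathrm{bad})\ge\alpha$, so it produces a doubling with conditional probability at least $\frac12$. The probability of $d$ such rounds is therefore at most $e^{-d/8}\le\eta/2$.

Thus, with probability at least $1-\eta$, the algorithm stops with $Q(\mathrm{bad})\le2\alpha$ and $\mathrm{TV}(\mu,Q)\le5\alpha$. For any fixed symbol $x$, it outputs
$$\hat{\mathcal K}(f,f')=(c(f),0)^\top\,\hat G_{H,x}\,(c(f'),0).$$

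Draw $f\sim\mu$. Markov's inequality gives three facts.

- By (7), $f$ is good and $\|\hat y(f)-y(f)\|\le\sqrt\alpha$, except with probability $7\alpha+\sqrt\alpha$.
- We have $|Q(f)/\mu(f)-1|\le\sqrt\alpha$, except with probability $10\sqrt\alpha$.
- By Lemma 1, $\|v(f)/\mu(f)\|\le\alpha^{-1/8}$, except with probability $R\alpha^{1/8}$.

Together they imply $\|\hat y(f)-v(f)/\mu(f)\|\le3\alpha^{3/8}$. They hold for both $f$ and $f'$ except with probability $38R\alpha^{1/8}=\eta$. In that case (5) gives
$$|\hat{\mathcal K}(f,f')-\mathcal K(f,f')|\le\tau^2\Lambda^2+6\alpha^{1/4}+9\alpha^{3/4}\le\eta.\qquad∎$$

## B Proofs of Realization and Identification

### B.1 Thresholding the Kernel

A comparison of batches from $s$ and $s'$ *errs* if $P_s=P_{s'}$ and the batches do not match, or if $\mathrm{TV}(P_s,P_{s'})\ge\gamma$ and they match.

**Lemma 4.** *Suppose $\hat{\mathcal K}$ satisfies the conclusion of Proposition 1 for the kernel (1). For independent $s,s'\sim\pi$ and fresh batches $B,B'$ from them, the comparison errs with probability at most $5\eta$.*

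*Proof.* The event $|\hat{\mathcal K}-\mathcal K|>\eta$ has probability at most $\eta$. Outside it, the first kind of error requires $P_s=P_{s'}$ and $\mathcal K<3\eta$. This has probability at most
$$\sum_{B,B':\,\mathcal K<3\eta}\ \sum_s\pi(s)P_s(B)P_s(B')=\sum_{B,B':\,\mathcal K<3\eta}\mathcal K(B,B')\mu(B)\mu(B')\le3\eta .$$

The second kind requires $\mathcal K\ge\eta$. Then some state $u$ has $\pi(u)P_u(B)P_u(B')\ge\frac\eta r\mu(B)\mu(B')$. Since $\pi(u)P_u(B')\le\mu(B')$ and $\mu(B)\ge\pi(s)P_s(B)$,
$$P_u(B)\ge\frac{\eta\,\pi(s)}r\,P_s(B).\tag{10}$$
The same holds for $(s',B')$. By the triangle inequality, $P_u$ is at distance at least $\gamma/2$ from $P_s$ or from $P_{s'}$.

If $\mathrm{TV}(P_u,P_s)\ge\gamma/2$, the standard bound on Hellinger affinity gives
$$\sum_B\sqrt{P_u(B)P_s(B)}\le(1-\gamma^2/4)^{q/2}\le e^{-q\gamma^2/8}.$$
By Markov's inequality, (10) then has probability at most $(r/(\eta\pi(s)))^{1/2}e^{-q\gamma^2/8}$ given $s$. Sum over $u$, average over $s$, and include both batches. The total is at most $2r^2\eta^{-1/2}e^{-q\gamma^2/8}$, which is at most $\eta$ by (2). ∎

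### B.2 Training on One Trajectory

Let $\pi$ be the empirical law of $s_1,\dots,s_N$. Working with this law avoids any mixing assumption. Conditional on the main trajectory, including its hidden states, all tests are independent.

A batch from $s\sim\pi$ is emitted by a layered chain of depth $qL$ and width $r^2$. Its state is the pair (starting state, current state), and the second coordinate returns to the first after every $L$ symbols.

Consider level $jL+\ell$, where $0\le j<q$ and $1\le\ell\le L$. The pair $(s,s')$ has law $\pi(s)T^{L-\ell}(s,s')$. The remaining string is a test of length $\ell$ from $s'$, followed by $j$ full tests from $s$. To imitate a twin sample at this level, draw $t$ uniformly from $[N]$. Take tests $1,2$ at time $t+L-\ell$, truncated to length $\ell$, and tests $3,\dots,2j+2$ at time $t$. Step 1 of Algorithm 1 runs Proposition 1 on these samples.

**Lemma 5.** *For $N\ge\mathrm{poly}(r,n,m,L,q,1/\eta)$, a comparison of two given candidates errs with probability at most $8\eta$. The same holds for a given candidate and the labelling batch at an independent uniform time in $[N]$.*

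*Proof.* For $1\le i<L$, consider the vectors $e_{s_t}\otimes(e_{s_{t+i}}-T^i(s_t,\cdot))$. Each has mean zero given the trajectory up to time $t$, and has expected squared norm at most one. Those at least $i$ steps apart are uncorrelated. Their average over $t\le N$ therefore has expected $\ell_1$ norm at most $r\sqrt{2L/N}$. This average is the difference between the empirical law of $(s_t,s_{t+i})$ and $\pi(s)T^i(s,s')$. For $i=0$ the two laws coincide.

Let $N_1$ be the number of twin samples required by Proposition 1. The draws use disjoint tests except with probability $N_1^2L/N$. They can thus be coupled to independent exact twin samples for $\pi$, with failure probability at most
$$N_1r\sqrt{2L/N}+N_1^2L/N.$$
This is at most $\eta$ for a polynomial $N$. Proposition 1 fails with probability at most $\eta$. Two given candidates share a time with probability $1/N\le\eta$. Lemma 4 contributes the remaining $5\eta$. ∎

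### B.3 Labels and Counts

Let $\mathrm{rep}(c)$ be the true state behind the representative of cluster $c$. Call time $t$ *well labelled* if some state $u$ satisfies
$$\mathrm{TV}(P_{s_t},P_u)<\gamma\quad\text{and}\quad\mathrm{TV}(P_u,P_{\mathrm{rep}(c_t)})<\gamma.\tag{11}$$
Let $\varphi$ be the fraction of $t\le N$ for which $t$ or $t+1$ is not well labelled. Define the one-step fluctuations and their averages by
$$\omega_t(x,s')=\mathbf 1\{x_t=x,\,s_{t+1}=s'\}-J^x(s_t,s'),$$
$$Y=\frac1N\sum_{t\le N}e_{s_t}\otimes\omega_t,\qquad Z=\frac1N\sum_{t\le N}e_{c_t}\otimes\omega_t .$$
Put $\Xi=\varphi+\|Y\|_1+\|Z\|_1+1/N$.

**Lemma 6.** *Suppose $\beta\le\delta/3$ and $N\ge\mathrm{poly}(r,n,m,L,1/\gamma,1/\beta)$. With probability at least $1-2\delta/3$, the laws $P_{\mathrm{rep}(c)}$ are pairwise distinct and $\Xi\le9\beta/\delta$.*

*Proof.* By Lemma 5, some comparison of two candidates errs with probability at most $4M^2\eta\le\beta$. If none errs, the representatives have distinct laws, because no two of them match.

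Take a uniform time $t\le N$. No candidate comes from $s_t$ with probability $\mathbb E\sum_s\pi(s)(1-\pi(s))^M\le r/M$. Suppose some candidate does, and no comparison among the candidates and the batch at $t$ errs. Then that batch matches a candidate, and the state $u$ of the first such candidate satisfies (11). So $t$ fails to be well labelled with probability at most $r/M+4M^2\eta+8M\eta\le\beta$. It follows that $\mathbb E\varphi\le2\beta+1/N$.

The summands of $Y$ are martingale differences with expected squared norm at most one. Hence $\mathbb E\|Y\|_1\le r\sqrt{nm/N}$.

To bound $Z$, condition on the main trajectory, on $\hat{\mathcal K}$, and on the candidates. The labels are then independent, and the law of $c_t$ is a probability vector $\kappa(s_t)$ depending only on $s_t$. Split $e_{c_t}=\kappa(s_t)+(e_{c_t}-\kappa(s_t))$. The first part of $Z$ is the image of $Y$ under a stochastic map, so its $\ell_1$ norm is at most $\|Y\|_1$. The second part averages conditionally independent centered vectors. They have expected squared norm at most two and dimension at most $Mnmr$. Thus
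$$\mathbb E\|Z\|_1\le r\sqrt{nm/N}+\sqrt{2Mnmr/N}.$$
For a polynomial $N$ we obtain $\mathbb E\,\Xi\le3\beta$, and Markov's inequality finishes the proof. ∎

### B.4 Proof of Theorem 1

Set $\gamma=\epsilon/(36L)$ and $\beta=\epsilon\delta/(162L^2)$. Equation (2) gives the stated $C$. We work on the event of Lemma 6, which gives the bound on the number of states.

**One-step error.** Let $\hat\pi$ be the empirical law of $c_1,\dots,c_N$. For $\hat\pi(c)>0$, let $\nu_c$ be the average of $e_{x_t}\otimes P^{L-1}_{\mathrm{rep}(c_{t+1})}$ over times $t\le N$ with $c_t=c$. We transform $\nu_c$ into $P_{\mathrm{rep}(c)}$ in three steps, measuring total variation on average over $\hat\pi$.

1. Replace $\mathrm{rep}(c_{t+1})$ by $s_{t+1}$. This costs at most $2\gamma+\varphi$.
2. Replace $e_{x_t}\otimes P^{L-1}_{s_{t+1}}$ by $P_{s_t}=\sum_{x,s'}J^x(s_t,s')\,e_x\otimes P^{L-1}_{s'}$. This costs at most $\|Z\|_1/2$.
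3. Replace $s_t$ by $\mathrm{rep}(c_t)$. This costs at most $2\gamma+\varphi$.

Hence
$$\sum_c\hat\pi(c)\,\mathrm{TV}(\nu_c,P_{\mathrm{rep}(c)})\le4\gamma+2\varphi+\|Z\|_1/2.\tag{12}$$

Let $\nu'_c$ be the law obtained by taking one step of the output model from $c$ to $c'$, and then drawing the remaining symbols from $P^{L-1}_{\mathrm{rep}(c')}$. Put $\Delta(c)=\mathrm{TV}(\nu'_c,P_{\mathrm{rep}(c)})$.

Under both $\nu_c'$ and $P_{\mathrm{rep}(c)}$, the first action $a$ is uniform. Given $a$, the first observation is independent of the remaining symbols. The two conditional marginals of $\nu_c'$ are those of $\nu_c$. For any laws $P$ and $\nu$, with arbitrary conditionals on null events,
$$\sum_aP(a)\,\mathrm{TV}\big(P(\cdot\mid a),\nu(\cdot\mid a)\big)\le2\,\mathrm{TV}(P,\nu).\tag{13}$$
Applying (13) to each marginal gives $\Delta(c)\le4\,\mathrm{TV}(\nu_c,P_{\mathrm{rep}(c)})$. By (12),
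$$\hat\pi\Delta\le16\gamma+8\varphi+2\|Z\|_1 .$$

**Approximate stationarity.** Let $\hat T=\frac1n\sum_a\hat T^a$. The empirical law of $(c_t,a_t)$ is within $\|Z\|_1$ of $\hat\pi\otimes\mathrm{Unif}(\mathcal A)$. Applying the matrices $\hat T^a$ to that empirical law gives exactly the empirical law of $c_{t+1}$, which is within $1/N$ of $\hat\pi$. Therefore $\mathrm{TV}(\hat\pi\hat T,\hat\pi)\le\|Z\|_1+1/N$.

**Accumulating the error.** We telescope as in the simulation lemma of Kearns & Singh (2002). Let $\varepsilon_k(c)$ be the distance between $P^k_{\mathrm{rep}(c)}$ and the output model's law of length-$k$ tests from $c$. Truncation does not increase total variation, so $\varepsilon_k\le\Delta+\hat T\varepsilon_{k-1}$ for $k\le L$, with $\varepsilon_0=0$. Since $0\le\Delta\le1$,
$$\hat\pi\varepsilon_L\le\sum_{j<L}\hat\pi\hat T^j\Delta\le L\,\hat\pi\Delta+L^2(\|Z\|_1+1/N).$$
Finally,
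$$\frac1N\sum_t\mathrm{TV}(P_{s_t},\hat P_{c_t})\le2\gamma+\varphi+\hat\pi\varepsilon_L\le18L\gamma+9L^2\,\Xi\le\epsilon.\qquad∎$$

### B.5 Proof of Theorem 2

Run the algorithm with $r=t_{\rm hit}$, the given $\gamma$, and $\beta=\epsilon\delta/(180\,n\,t_{\rm hit})$. Equation (2) gives the stated $C$.

Each block of $2t_{\rm hit}$ steps visits a given state with conditional probability at least $\frac12$. For a polynomial $N$, a Chernoff bound and a union bound give $\pi(s)\ge1/(10t_{\rm hit})$ for all $s$, except with probability $\delta/3$. We work on this event and that of Lemma 6.

The map $\mathrm{rep}$ is injective. Under separation, (11) forces $\mathrm{rep}(c_t)=s_t$. So the empirical law of $(\mathrm{rep}(c_t),x_t,\mathrm{rep}(c_{t+1}))$ is within
$$\varphi+\|Y\|_1\le\Xi\le\frac{\epsilon}{20\,n\,t_{\rm hit}}$$
of the law $\pi(s)J^x(s,s')$. Under the latter, every pair $(s,a)$ has probability at least $1/(10nt_{\rm hit})$. Every such pair therefore occurs in the labelled trajectory, and $\mathrm{rep}$ is a bijection.

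Apply (13), conditioning on $(s,a)$. The empirical conditional law of $(o,s')$ is within $20nt_{\rm hit}\,\Xi\le\epsilon$ of $O^a_{s,:}\otimes T^a_{s,:}$. Its two marginals are the output rows. ∎

## C Proof of the Lower Bound

**The code.** Write $r=2^{k+1}$ with $k\ge25$, and let $d=2k+1$. Choose a uniformly random pair of subspaces $\mathcal C_+\subset\mathcal C\subset\mathbb F_2^d$ of dimensions $k$ and $k+1$. A fixed nonzero vector lies in $\mathcal C$ with probability at most $2^{-k}$, and the same holds for $\mathcal C_+^\perp$. At most $2^{0.47d}$ vectors have weight at most $d/10$, and $2\cdot2^{0.47d-k}<1$. We may therefore fix the pair so that all nonzero words of $\mathcal C$ and of $\mathcal C_+^\perp$ have weight greater than $d/10$. Let $\mathcal C_-=\mathcal C\setminus\mathcal C_+$, and write codewords as vectors in $\{\pm1\}^d$.

**The two POMDPs.** The state set and the action set are both $\mathcal C$, and the initial state is uniform. Put $\theta=10\gamma$. Under every action, state $z$ emits $(i,b)\in[d]\times\{\pm1\}$ with probability $(1+\theta bz_i)/(2d)$. The transitions of the two POMDPs are
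$$T^a_{\pm}(z,\cdot)=\tfrac12e_a+\tfrac12\mathrm{Unif}(\mathcal C_\pm).$$

The distance between two emission laws is $\theta$ times the relative Hamming distance of their states, so it is at least $\gamma$. Under uniform actions, each step enters each state with probability at least $1/(2r)$. The beliefs after one step are the rows of $\frac12(I+\mathbf 1u^\top)$ for a probability vector $u$, and this matrix is invertible.

An output accurate to $\frac1{10}$ reveals the sign. The largest entry in a row for action $a$ identifies state $a$, and corresponding rows of the two POMDPs are at distance $\frac12$.

**Matching moments.** Let $C'=C+1$. Relative to the uniform law, $C'$ emissions from $z$ have density
$$\prod_{c=1}^{C'}(1+\theta b_cz_{i_c})=\sum_{I\subseteq[C']}\theta^{|I|}\prod_{c\in I}b_c\prod_{c\in I}z_{i_c}.$$
If $|I|\le d/10$, the last product is a character of weight at most $d/10$. It is either identically one or lies outside $\mathcal C_+^\perp$, in which case it averages to zero on both cosets. Such terms therefore agree when $z$ is averaged over $\mathcal C_+$ and over $\mathcal C_-$.

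The functions $\prod_{c\in I}b_c$ are orthonormal. So the squared $L^2$ distance between the two averaged densities is at most
$$4\sum_{j>d/10}\binom{C'}{j}\theta^{2j}\le4\sum_{j>d/10}\Big(\frac{eC'\theta^2}{j}\Big)^j\le4\sum_{j>d/10}\lambda^j\le8\lambda^{d/10},$$
where we used $d\ge\log_2r$ and $\lambda\le\frac12$. Their total variation distance is at most $\sqrt2\,\lambda^{d/20}$.

**Adaptive agents.** Whenever a step enters a state, show the agent $C'$ independent emissions from that state. This is enough to simulate all of its rewinds, because emissions do not depend on the action and transitions do not depend on the current state.

Given the past and the chosen action, the laws of these emissions in the two POMDPs differ by at most $\frac12\sqrt2\,\lambda^{d/20}\le\lambda^{d/20}$. After $N$ steps, the laws of the transcript differ by at most $N\lambda^{d/20}$. Determining the sign with probability $\frac23$ requires this to be at least $\frac13$. Hence
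$$N\ge\tfrac13\lambda^{-d/20}\ge\tfrac13\,r^{\log_2(1/\lambda)/20},$$
which proves Theorem 3. ∎

**The accuracy dependence in Theorem 1.** Let $\epsilon\le\frac1{50}$ and $L=1$. Use the same emissions with $\gamma=5\epsilon$, one action, and independent uniform states. If the guarantee of Theorem 1 holds with probability $\frac23$, then the state whose law is nearest to $\hat P_{c_t}$ equals $s_t$ with probability at least $\frac25$ at a random time $t$. The data depend on $s_t$ only through $C+1$ emissions, each carrying at most $\theta^2=2500\epsilon^2$ nats about it. Fano's inequality then forces $C+1=\Omega(\epsilon^{-2}\log r)$, however long the trajectory is.
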